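\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Moderate deviations without exact formulas]{Moderate deviations for the determinant\\ of Gaussian $\beta$-ensembles\\ without exact formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small {\bf Abstract:}
We give a short proof of the Cram\'er-type moderate deviations, the Berry--Esseen bounds and the moderate deviations principle that D\"oring and Eichelsbacher obtained for the log-determinant of the GUE and the GOE. Exact formulas for the law of the determinant are replaced by one Taylor expansion in the recursion of the tridiagonal model. The same proof applies to the Gaussian $\beta$-ensemble for every fixed $\beta>0$. As in their work, the Four Moment Theorem of Tao and Vu carries the results over to large Wigner matrices whose entries match four moments with the GUE or GOE, have independent real and imaginary parts, and have sufficiently many finite moments.}
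\end{quote}

\section{Introduction}

The determinant of a matrix with independent standard Gaussian entries is, in absolute value, a product of independent random variables (Goodman \cite{Go}). Limit theorems for its logarithm are therefore classical in nature. For a Hermitian matrix the rows are dependent, and this argument is lost. Let $X_n^\beta$ be an $n\times n$ matrix from the Gaussian orthogonal ensemble (GOE, $\beta=1$) or the Gaussian unitary ensemble (GUE, $\beta=2$). Mehta and Normand \cite{MN} computed the Mellin transform of $|\det X_n^2|$, and Delannay and Le Ca\"er \cite{DL} that of $|\det X_n^1|$. Their formulas lead to the central limit theorem
\begin{equation}\label{clt}
\frac{\log|\det X_n^\beta|-\frac n2\log n+\frac n2}{\sqrt{\beta^{-1}\log n}}\to N(0,1).
\end{equation}
Following a suggestion of Killip, Tao and Vu \cite{TV} proved \eqref{clt} from the tridiagonal model by a martingale approximation. They also extended it to a class of Wigner matrices by a Four Moment Theorem. For general $\beta$ and for the characteristic polynomial at other points, see Duy \cite{Du}, Augeri, Butez and Zeitouni \cite{ABZ}, and Lambert and Paquette \cite{LP}.

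D\"oring and Eichelsbacher \cite[Theorem 2.3]{DE} sharpened \eqref{clt} to Cram\'er-type moderate deviations, a Berry--Esseen bound of order $(\log n)^{-1/2}$, and a moderate deviations principle (MDP). They considered the approximation in \cite{TV} too coarse for this purpose and started from the Mellin transforms. There are three of these: one for the GUE, one for the GOE of odd order, and one, with a hypergeometric factor, for the GOE of even order. They estimated all cumulants through polygamma functions and then applied general results on cumulants, notably that of Rudzkis, Saulis and Statulevi\v{c}ius \cite{RSS}. Dal Borgo, Hovhannisyan and Rouault \cite{DHR} later treated the GUE by mod-Gaussian convergence, again from the formula of \cite{MN}, and left general $\beta$ open. The exact formulas can also be read as factorizations into independent variables, see Edelman and La Croix \cite{EL}, Bornemann and La Croix \cite{BL}, and \cite{Du}. Once a factorization is granted, the tail estimates are routine. The work then lies in the factorization, which for the GOE is obtained in \cite{BL} from the joint law of the singular values, a change of variables that removes their interlacing, and a pair of bidiagonal models.

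The purpose of this note is to prove the theorem of \cite{DE} without computing the law of the determinant. Everything follows from an \emph{upper bound}: with $c_n$ the $n$th absolute moment of the standard normal law,
\begin{equation}\label{goal}
\Bigl|\,\E\bigl|\det X_n^\beta/c_n\bigr|^z\Bigr|\le C\,\bigl|n^{z^2/(2\beta)}\bigr|
\qquad\text{for $z$ in a fixed complex disc about $0$.}
\end{equation}
The reason for \eqref{goal} is easy to state. Form a vector in the plane from two consecutive normalized minors of the tridiagonal model. Up to sign, two steps of the recursion add to this vector a centered and almost isotropic increment. Averaging over the increment therefore acts like the Laplacian, under which the functions $\rho^ze^{ij\theta}$ do not mix. The error at step $k$ is of order $k^{-3/2}$, and it stays summable after the loss of a small power of $k$ that complex $z$ causes.

For the Gaussian ensembles we use only the tridiagonal model, Esseen's smoothing inequality and elementary analysis. No cases are distinguished according to $\beta$ or to the parity of $n$. The result holds for every fixed $\beta>0$, and the factor $1+x^3$ in the Cram\'er-type estimate of \cite{DE} improves to $1+x$. For completeness we also derive the theorems of \cite{DE} on Wigner matrices with four matching moments and on Ginibre matrices. The former rests on the Four Moment Theorem, exactly as in \cite{DE}, and we do not simplify that input.

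The closest earlier argument is \cite[Section 2]{TV}. The two-step recursion, the polar coordinates and the Fourier modes of the angle all appear there, with radius and angle treated separately. Our change is to estimate their joint transform at a complex exponent, without taking logarithms. The use of homogeneous test functions of complex degree is familiar from products of i.i.d.\ matrices (Le Page \cite{LeP}). The passage from \eqref{goal} to tail estimates is Cram\'er's change of measure in the form used for quasi-powers and mod-Gaussian convergence \cite{Hw,FMN}, and recently for the circular $\beta$-ensemble \cite{CMNN}. We include its proof.

\section{Gaussian $\beta$-ensembles and Wigner matrices}

Fix $\beta>0$. The Gaussian $\beta$-ensemble is the law on $\R^n$ with density proportional to
\[
\exp\Bigl(-\frac\beta4\sum_{i=1}^n\lambda_i^2\Bigr)\prod_{i<j}|\lambda_i-\lambda_j|^\beta .
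\]
For $\beta=1,2$ it is the eigenvalue law of the GOE and the GUE, normalized as in \cite{DE}. By Trotter \cite{Tr} and Dumitriu and Edelman \cite{DuE}, it is also the eigenvalue law of the symmetric tridiagonal matrix with diagonal $g_1,\dots,g_n$ and off-diagonal $b_1,\dots,b_{n-1}$, where all these variables are independent, $g_k\sim N(0,2/\beta)$ and $\beta b_k^2\sim\chi^2_{\beta k}$. We take this matrix as $X_n^\beta$. The determinants $D_k=\det X_k^\beta$ satisfy
\[
D_0=1,\qquad D_1=g_1,\qquad D_{k+1}=g_{k+1}D_k-b_k^2D_{k-1},
\]
and they are almost surely nonzero. Constants $C$ and implied constants depend only on $\beta$ unless we say otherwise.

Let $N$ be a standard normal variable, $\Phi$ its distribution function, and $c_k=\E|N|^k$. Then $c_{k+1}=kc_{k-1}$, and $c_k^2\le c_{k-1}c_{k+1}$ by the Cauchy--Schwarz inequality. These two facts and Stirling's formula give
\begin{equation}\label{ck}
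\frac1{k+1}\le\frac{c_k^2}{c_{k+1}^2}\le\frac1k,\qquad \log c_n=\frac n2\log n-\frac n2+O(1).
\end{equation}
For $d_k=D_k/c_k$ the recursion becomes
\begin{equation}\label{rec}
d_{k+1}=\alpha_kd_k-p_kd_{k-1},\qquad \alpha_k=\frac{c_k}{c_{k+1}}\,g_{k+1},\quad p_k=\frac{b_k^2}{k}\qquad(k\ge1).
\end{equation}
Here $\alpha_k$ is a centered Gaussian variable, and $p_k$ has the law of an average of $k$ independent copies of $p_1\sim\chi^2_\beta/\beta$. With $q=\min(1,\beta)/4$ we therefore have
\begin{equation}\label{mom}
\begin{gathered}
\E p_k=1,\qquad \V p_k=\frac2{\beta k},\qquad \V\alpha_k=\frac2{\beta k}+O(k^{-2}),\\
\E\alpha_k^6+\E(p_k-1)^6\le Ck^{-3},\qquad \E p_k^{-q}\le\E p_1^{-q}<\infty,
\end{gathered}
\end{equation}
the last bound by convexity. We follow the vector
\[
v_k=(d_k,d_{k-1})=|v_k|(\cos\theta_k,\sin\theta_k)\qquad(k\ge1)
\]
and write $\E_k$ for the conditional expectation given $X_k^\beta$.

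We first record two rough bounds. For real $s$ with $|s|\le q$,
\begin{equation}\label{rough}
\E_k|v_{k+1}|^s\le C|v_k|^s,\qquad \E_k|d_{k+1}|^s\le Ck^{|s|/2}|v_k|^s.
\end{equation}
By Jensen's inequality it suffices to check $s=\pm q$. For $s=q$ use $|v_{k+1}|\le(1+|\alpha_k|+p_k)|v_k|$. For $s=-q$, note that $\E|N+y|^{-q}\le C(1+|y|)^{-q}$, because the left side is continuous in $y$ and asymptotic to $|y|^{-q}$ at infinity. Integrating first over $\alpha_k$ and then over $p_k$, we get
\[
\E_k|d_{k+1}|^{-q}\le C\,\E_k\bigl(k^{-1/2}|d_k|+p_k|d_{k-1}|\bigr)^{-q}\le C\bigl(k^{-1/2}|d_k|+|d_{k-1}|\bigr)^{-q}.
\]
This proves the second bound. It also gives $\E_k|v_{k+1}|^{-q}\le\min(|d_k|^{-q},C|d_{k-1}|^{-q})$, which proves the first.

The next lemma contains the main computation.

\begin{lemma}[Two steps of the recursion]\label{step}
Let $z\in\C$ with $|z|\le q/2$, and let $j$ be an even integer. Put
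\[
f(\rho\cos\theta,\rho\sin\theta)=\rho^ze^{ij\theta}\quad(\rho>0),\qquad \lambda=\frac{z^2-j^2}{2\beta}.
\]
Then for all $k\ge1$,
\[
\Bigl|\E_kf(v_{k+2})-\Bigl(\frac{k+2}{k}\Bigr)^{\lambda}f(v_k)\Bigr|\le C(1+j^4)\,k^{-3/2}\,|v_k|^{\Re z}.
\]
\end{lemma}

\begin{proof}
By \eqref{rec} we have $d_{k+1}=-d_{k-1}+\eta_k$, where $\eta_k=\alpha_kd_k-(p_k-1)d_{k-1}$. By \eqref{mom}, the $\eta_k$ are martingale differences with
\[
\E_k\eta_k^2=\Bigl(\frac2{\beta k}+O(k^{-2})\Bigr)|v_k|^2,\qquad \E_k\eta_k^6\le Ck^{-3}|v_k|^6.
\]
The recursion is linear and $f$ is homogeneous, so we may assume $|v_k|=1$. Then $\E_k|v_{k+1}|^2=1+\E_k\eta_k^2=1+O(1/k)$ and $\E_k|v_{k+1}|^6\le C$. Hence the vector $\eta=(\eta_{k+1},\eta_k)$ satisfies
\begin{equation}\label{iso}
\E_k\eta=0,\qquad \E_k(\eta\otimes\eta)=\frac2{\beta k}\,\mathrm{Id}+O(k^{-2}),\qquad \E_k|\eta|^6\le Ck^{-3}.
\end{equation}

Since $v_{k+2}=-v_k+\eta$ and $f$ is even, $f(v_{k+2})=f(v_k-\eta)$. Expand this to second order about $v_k$, with remainder $R$. On the annulus $\frac12\le|v|\le\frac32$, the derivatives of $f$ of order at most three are $O(1+|j|^3)$. Thus
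\[
|R|\le C(1+|j|^3)|\eta|^3+|v_{k+2}|^{\Re z}\ind_{\{|\eta|>1/2\}},
\]
where for $|\eta|>\frac12$ we have bounded the function and its Taylor polynomial separately. By \eqref{rough}, $\E_k|v_{k+2}|^{2\Re z}\le C$. By \eqref{iso}, the event $\{|\eta|>\frac12\}$ has conditional probability $O(k^{-3})$. The Cauchy--Schwarz inequality now gives $\E_k|R|\le C(1+|j|^3)k^{-3/2}$.

The Laplacian of $f$ is $\Delta f=(z^2-j^2)\rho^{-2}f$. So by \eqref{iso} the Taylor polynomial has conditional mean
\[
f(v_k)+\frac1{\beta k}\Delta f(v_k)+O\Bigl(\frac{1+j^2}{k^2}\Bigr)
=\Bigl(1+\frac{2\lambda}k\Bigr)f(v_k)+O\Bigl(\frac{1+j^2}{k^2}\Bigr).
\]
Finally, $(1+2/k)^\lambda=1+2\lambda/k+O((1+j^4)k^{-2})$ by Taylor's formula, because $\Re\lambda\le2$.
\end{proof}

Iterating this estimate, we can treat any smooth function of the angle. From now on we write $\kappa=\Re(z^2)/(2\beta)$ and $\delta=\min(1/4,2/\beta)$.

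\begin{lemma}[Smooth functions of the angle]\label{smooth}
For $|z|\le q/2$, $n\ge1$ and every smooth $\pi$-periodic function $\varphi:\R\to\C$,
\[
\bigl|\E\bigl(|v_n|^z\varphi(\theta_n)\bigr)\bigr|\le Cn^{\kappa}\Bigl(\int_0^\pi|\varphi(\theta)|\,d\theta+n^{-\delta}\|\varphi^{(6)}\|_\infty\Bigr).
\]
\end{lemma}

\begin{proof}
Let $s=\Re z$. Since $v_1=(d_1,1)$, we have $\E|v_1|^s\le C$, and then $\E|v_2|^s\le C$ by \eqref{rough}. Lemma \ref{step}, with $s$ in place of $z$ and $j=0$, gives
\[
\E|v_{k+2}|^s\le\Bigl(\frac{k+2}k\Bigr)^{s^2/(2\beta)}(1+Ck^{-3/2})\,\E|v_k|^s.
\]
Consequently
\begin{equation}\label{real}
\E|v_k|^s\le Ck^{s^2/(2\beta)}\qquad(|s|\le q/2).
\end{equation}
Now take expectations in Lemma \ref{step} for general $z$ and $j$, bound the error by \eqref{real}, and iterate from $n$ down to $1$ or $2$. The factors telescope, and we obtain
\[
\bigl|\E\bigl(|v_n|^ze^{ij\theta_n}\bigr)\bigr|\le C(1+j^4)\sum_{k=1}^n\Bigl(\frac nk\Bigr)^{\Re\lambda}k^{-3/2+s^2/(2\beta)}.
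\]
Here $\Re\lambda=\kappa$ for $j=0$, and $\Re\lambda\le\kappa-\delta$ for even $j\ne0$. Moreover
\[
\frac{s^2}{2\beta}-\kappa+\delta=\frac{(\Im z)^2}{2\beta}+\delta\le\frac1{128}+\frac14<\frac12 .
\]
So the bound is at most $Cn^\kappa$ for $j=0$ and at most $Cj^4n^{\kappa-\delta}$ for $j\neq0$. To finish, sum the Fourier series $\varphi(\theta)=\sum_{j\text{ even}}\hat\varphi_je^{ij\theta}$, using $|\hat\varphi_0|\le\int_0^\pi|\varphi|$ and $|\hat\varphi_j|\le j^{-6}\|\varphi^{(6)}\|_\infty$ for $j\ne0$.
\end{proof}

Since $|d_n|^z=|v_n|^z|\cos\theta_n|^z$, only the zeros of the cosine separate us from \eqref{goal}.

\begin{lemma}[Bound for the complex moments]\label{moments}
Let $r=\min(q/4,\delta/28)$. For $n\ge2$ and $|z|\le r$, the variable $|d_n|^z$ is integrable and
\[
\bigl|\E|d_n|^z\bigr|\le Cn^\kappa .
\]
\end{lemma}

\begin{proof}
Let $s=\Re z$. By \eqref{rough} and \eqref{real},
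\begin{equation}\label{square}
\E|d_n|^{2s}\le Cn^{|s|+2s^2/\beta}\le Cn^{2r}.
\end{equation}
Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\varepsilon=n^{-\delta/7}$ and $\psi(\theta)=\chi(\varepsilon^{-1}\cos\theta)$. The function $\varphi=|\cos|^z(1-\psi)$ is smooth and $\pi$-periodic, with $\int_0^\pi|\varphi|\le C$ and $\|\varphi^{(6)}\|_\infty\le C\varepsilon^{-7}=Cn^\delta$. Lemma \ref{smooth} gives
\[
\bigl|\E\bigl(|d_n|^z(1-\psi(\theta_n))\bigr)\bigr|\le Cn^\kappa .
\]
The same lemma with exponent $0$ gives $\E\psi(\theta_n)\le C(\varepsilon+n^{-\delta}\varepsilon^{-6})=2C\varepsilon$. Hence, by \eqref{square} and the Cauchy--Schwarz inequality,
\[
\bigl|\E\bigl(|d_n|^z\psi(\theta_n)\bigr)\bigr|\le Cn^{r-\delta/14}\le Cn^{-r}\le Cn^\kappa,
\]
where we used $\kappa\ge-r^2/(2\beta)\ge-r$.
\end{proof}

A bound of this kind controls the tails by a standard argument (compare \cite{Hw,FMN}). It uses Esseen's smoothing inequality \cite[Chapter V]{Pe}: if $F$ is a distribution function with characteristic function $\hat F$, then for all $T>0$, with an absolute constant $C$,
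\begin{equation}\label{esseen}
\sup_u|F(u)-\Phi(u)|\le C\int_{-T}^T\frac{|\hat F(t)-e^{-t^2/2}|}{|t|}\,dt+\frac CT .
\end{equation}

\begin{lemma}[From complex moments to tails]\label{tails}
Let $K,r,\tau>0$, and let $Y$ be a real random variable with $\E e^{r|Y|}<\infty$ and
\begin{equation}\label{hyp}
|\E e^{zY}|\le K\,|e^{\tau^2z^2/2}|\qquad(z\in\C,\ |z|\le r).
\end{equation}
There are $c,C>0$, depending only on $K$ and $r$, such that
\begin{gather}
|\E Y|+|\V Y-\tau^2|\le C,\qquad \sup_{x\in\R}|P(Y\le\tau x)-\Phi(x)|\le\frac C\tau,\label{be}\\
\Bigl|\frac{P(\pm Y\ge\tau x)}{1-\Phi(x)}-1\Bigr|\le C\,\frac{1+x}\tau\qquad(0\le x\le c\tau).\label{cramer}
\end{gather}
\end{lemma}

\begin{proof}
The function $H(z)=e^{-\tau^2z^2/2}\E e^{zY}$ is holomorphic and bounded by $K$ for $|z|<r$, and $H(0)=1$. By Cauchy's estimates, $|H'|+|H''|\le C$ for $|z|\le r/2$. Since $\E Y=H'(0)$ and $\E Y^2=\tau^2+H''(0)$, the first bound in \eqref{be} follows.

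Choose $c\le r/4$ so small that $|H-1|\le\frac12$ on $[0,c]$. Let $0\le x\le c\tau$ and $h=x/\tau$. Define $dQ=e^{hY}dP/\E e^{hY}$ and $U=Y/\tau-x$. For $|t|\le c\tau$,
\[
\E_Qe^{itU}=e^{-t^2/2}\,\frac{H(h+it/\tau)}{H(h)}=e^{-t^2/2}\bigl(1+O(|t|/\tau)\bigr).
\]
So \eqref{esseen} with $T=c\tau$ gives $\sup_u|Q(U\le u)-\Phi(u)|\le C/\tau$. For $x=0$ this is the second bound in \eqref{be}. In general, the function $u\mapsto e^{-xu}\ind_{\{u\ge0\}}$ has total variation at most $2$, and therefore
\begin{align*}
P(Y\ge\tau x)&=H(h)\,e^{-x^2/2}\,\E_Q\bigl(e^{-xU}\ind_{\{U\ge0\}}\bigr)\\
&=H(h)\bigl(1-\Phi(x)+O(e^{-x^2/2}/\tau)\bigr).
\end{align*}
Now \eqref{cramer} for $Y$ follows from $H(h)=1+O(x/\tau)$ and $e^{-x^2/2}\le C(1+x)(1-\Phi(x))$. The variable $-Y$ satisfies the same hypothesis.
\end{proof}

We turn to the theorem. Random variables $Z_n$ satisfy the MDP with speed $a_n^2$ and rate function $x^2/2$ if, for all closed $F\subset\R$ and all open $O\subset\R$,
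\[
\limsup_{n\to\infty}\frac{\log P(Z_n\in F)}{a_n^2}\le-\inf_{x\in F}\frac{x^2}2,\qquad
\liminf_{n\to\infty}\frac{\log P(Z_n\in O)}{a_n^2}\ge-\inf_{x\in O}\frac{x^2}2 .
\]
For $n\ge2$ put $L_n=\log|\det X_n^\beta|$ and $\sigma_\beta^2=\V L_n$. The two normalizations of \cite{DE} are
\[
W_{n,\beta}=\frac{L_n-\E L_n}{\sigma_\beta},\qquad
\widetilde W_{n,\beta}=\frac{L_n-\frac n2\log n+\frac n2}{\sqrt{\beta^{-1}\log n}} .
\]

\begin{theorem}\label{main}
Fix $\beta>0$. Then
\begin{equation}\label{meanvar}
\E L_n=\frac n2\log n-\frac n2+O(1),\qquad \sigma_\beta^2=\frac1\beta\log n+O(1).
\end{equation}
Let $W_n$ stand for either $W_{n,\beta}$ or $\widetilde W_{n,\beta}$. There are constants $C_1,C_2>0$, depending only on $\beta$, such that the following hold.

\smallskip\noindent
{\rm(1)} Cram\'er-type moderate deviations: for $n\ge2$ and $0\le x\le C_1\sqrt{\log n}$,
\[
\Bigl|\log\frac{P(W_n\ge x)}{1-\Phi(x)}\Bigr|\le C_2\frac{1+x}{\sqrt{\log n}},\qquad
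\Bigl|\log\frac{P(W_n\le-x)}{\Phi(-x)}\Bigr|\le C_2\frac{1+x}{\sqrt{\log n}} .
\]
{\rm(2)} Berry--Esseen bound: for $n\ge2$,
\[
\sup_{x\in\R}|P(W_n\le x)-\Phi(x)|\le C_2(\log n)^{-1/2}.
\]
{\rm(3)} Moderate deviations principle: if $a_n\to\infty$ and $a_n=o(\sqrt{\log n})$, then $(W_n/a_n)_n$ satisfies the MDP with speed $a_n^2$ and rate function $x^2/2$.
\end{theorem}

\begin{remark}
By \eqref{meanvar}, one may write $\sigma_\beta$ in place of $\sqrt{\log n}$ in (1)--(3) after changing the constants. Since $1+x\le2(1+x^3)$ for $x\ge0$, the cases $\beta=1,2$ contain all of \cite[Theorem 2.3]{DE}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{moments}, the hypothesis of Lemma \ref{tails} holds for
\[
Y=\log|d_n|=L_n-\log c_n,\qquad \tau^2=\beta^{-1}\log n,
\]
with $K$ and $r$ independent of $n$. So \eqref{be} and \eqref{ck} give \eqref{meanvar}. As $\sigma_\beta>0$ for each $n$, the ratio $\sigma_\beta/\sqrt{\log n}$ is bounded above and below.

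Adding bounded deterministic quantities to $Y$ and to $\tau^2$ only changes the constant $K$ in \eqref{hyp}. Lemma \ref{tails} therefore applies with $Y/\tau=W_n$ for both normalizations. This proves (2). If $C_1$ is small and $n$ is large, the right side of \eqref{cramer} is at most $\frac12$ in the range of (1), and (1) follows by taking logarithms. For each of the finitely many remaining $n$, the logarithms in (1) are bounded on that range. Indeed $L_n$ has support $\R$, because $D_n$ is a nondegenerate Gaussian variable given all entries other than $g_n$. So it suffices to enlarge $C_2$.

By (1), $a_n^{-2}\log P(\pm W_n\ge a_nx)\to-x^2/2$ for every $x>0$. A closed set at distance $x>0$ from the origin lies in $(-\infty,-x]\cup[x,\infty)$, which gives the upper bound in (3). An open set containing $x>0$ contains an interval $[x,y)$ with $y>x$, and
\[
P\bigl(W_n/a_n\in[x,y)\bigr)=(1-o(1))\,P(W_n\ge a_nx).
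\]
Negative points are treated in the same way. Nonzero points are dense in every open set, so the lower bound follows.
\end{proof}

We next consider Wigner matrices. Let $M_n$ be a Hermitian $n\times n$ matrix whose entries on and above the diagonal are independent. The entries above the diagonal are copies of a variable $\zeta$, those on the diagonal are copies of a real variable $\xi$, and neither law depends on $n$. We say that $M_n$ \emph{matches} the GUE or the GOE if $\Re\zeta$ and $\Im\zeta$ are independent, their first four moments are those of that ensemble, and so are the first two moments of $\xi$. We put $\log0=-\infty$. The following statement contains \cite[Theorem 2.5]{DE}, and its proof follows the comparison made there.

\begin{theorem}[Wigner matrices]\label{wigner}
Let $M_n$ match the GOE $(\beta=1)$ or the GUE $(\beta=2)$. Suppose that $\E|\zeta|^{C_0}+\E|\xi|^{C_0}<\infty$ for a sufficiently large absolute constant $C_0$. Then
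\[
W_n=\frac{\log|\det M_n|-\frac12\log n!+\frac14\log n}{\sqrt{\beta^{-1}\log n}}
\]
satisfies {\rm(2)} and {\rm(3)} of Theorem \ref{main}, and it satisfies {\rm(1)} for all sufficiently large $n$. The constants may depend on the laws of $\zeta$ and $\xi$.
\end{theorem}

\begin{proof}
We use the Four Moment Theorem \cite[Theorem 5]{TV} at the spectral parameter $0$. It provides $c_0,c>0$ with the following property. Let $M,M'$ be Wigner matrices whose entries, with laws that may depend on $n$, have independent real and imaginary parts and are bounded by $n^{c_0}$. Suppose that their moments agree to order four off the diagonal and to order two on it. If $G:\R\to\R$ and its first five derivatives are $O(n^{c_0})$, then, with $G(-\infty)=0$,
\begin{equation}\label{four}
\E G(\log|\det M|)-\E G(\log|\det M'|)=O(n^{-c}).
\end{equation}

To meet the boundedness condition, let $w$ be a nonzero real or imaginary part of an entry, scaled to variance one, and let $w'=w\ind_{\{|w|\le n^{c_0/2}\}}$. For large $C_0$, both $P(w\ne w')$ and the changes in the first four moments are $O(n^{-4})$. With probability $n^{-3}$, replace $w'$ by an independent variable $\omega$ such that
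\[
\E\omega^m=\E(w')^m+n^3\bigl(\E w^m-\E(w')^m\bigr)=\E N^m+O(1/n)
\]
for $m\le4$ (for $m\le2$ on the diagonal). This restores these moments exactly. For large $n$ there is such an $\omega$ with values $0,\pm1,\pm2$. Indeed, the weights of these five points are linear functions of the moments of orders $0,\dots,4$, and at the Gaussian moments they take the positive values $\frac12,\frac16,\frac1{12}$. Performed independently on all parts of all entries, this modification changes the matrix with probability $O(1/n)$. We apply it to $M_n$ and to the GOE or GUE matrix. Taking $c\le1$, we obtain \eqref{four} for the original two matrices whenever, in addition, $0\le G\le1$.

Let $G$ range over the translates of a fixed smooth function that increases from $0$ to $1$ on an interval of length one. Then, uniformly in $t$,
\[
P(L_n\ge t+1)-Cn^{-c}\le P(\log|\det M_n|\ge t)\le P(L_n\ge t-1)+Cn^{-c},
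\]
and $1-G$ gives the corresponding bounds for the lower tail. Since $\frac12\log n!-\frac14\log n=\log c_n+O(1)$, Lemma \ref{tails} applies to $Y=L_n\pm1-\frac12\log n!+\frac14\log n$ with $\tau^2=\beta^{-1}\log n$. This proves (2). If $C_1$ is small and $n$ is large, then $1-\Phi(x)\ge n^{-c/2}$ for $x\le C_1\sqrt{\log n}$. The term $Cn^{-c}$ thus contributes a relative error $O(n^{-c/2})$, and (1) follows. Finally, (1) implies (3) as before. The value $W_n=-\infty$ has probability $O(n^{-c})$, which is negligible at speed $a_n^2=o(\log n)$.
\end{proof}

\section{Real and complex Ginibre matrices}

Let $A_n$ be an $n\times n$ matrix of independent standard real ($\beta=1$) or complex ($\beta=2$) Gaussian variables, each with mean square modulus one. Lemma \ref{tails} also covers this case. For $\beta=1$ the following statement contains \cite[Theorem 3.1]{DE}.

\begin{theorem}
For $\beta=1,2$ we have $\V\log|\det A_n|=\frac1{2\beta}\log n+O(1)$, and {\rm(1)--(3)} of Theorem \ref{main} hold when $W_n$ is either of
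\[
\frac{\log|\det A_n|-\E\log|\det A_n|}{(\V\log|\det A_n|)^{1/2}},\qquad
\frac{\log|\det A_n|-\frac12\log n!+\frac1{2\beta}\log n}{\sqrt{\frac1{2\beta}\log n}} .
\]
\end{theorem}

\begin{proof}
Gram--Schmidt orthogonalization of the rows shows that $|\det A_n|^2$ has the law of $n!\,p_1\cdots p_n$, with the independent variables $p_k$ of \eqref{rec}. For $|z|\le q$, expand $p_k^{z/2}$ to second order about $1$. The remainder is at most $C|p_k-1|^3+p_k^{\Re z/2}\ind_{\{|p_k-1|>1/2\}}$ in modulus. So \eqref{mom} and the Cauchy--Schwarz inequality give
\[
\E p_k^{z/2}=1+\frac{z^2-2z}{4\beta k}+O(k^{-3/2}).
\]
Since $|1+u|\le\exp(\Re u+|u|^2/2)$ for $u\in\C$, the product of these factors over $k\le n$ has modulus at most $Cn^{\Re(z^2-2z)/(4\beta)}$. This is \eqref{hyp} for
\[
Y=\log|\det A_n|-\frac12\log n!+\frac1{2\beta}\log n,\qquad\tau^2=\frac1{2\beta}\log n .
\]
The variable $Y$ has support $\R$, and the proof of Theorem \ref{main} applies unchanged.
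\end{proof}

\end{document}
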